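# AN ORDER BARRIER FOR UNIQUE AND STABLE STEADY STATES OF LIMITED ADVECTION SCHEMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of pseudo-transient continuation (Ψtc) assumes that the spatially discrete dynamics lead to a stable steady state. We show that no limiter in a broad class can guarantee a unique attracting steady state, even for linear advection. The class consists of conservative schemes on uniform grids, of any stencil width, that obey a maximum principle and whose face values are Lipschitz, piecewise $C^1$, exact for linear data, and commute with shifts and scalings of the data.

In one dimension, with data periodic up to a jump, either some steady state is not unique or, for an open set of sources and a diagonal scaling arbitrarily close to the identity, almost no trajectory converges. In two dimensions, every such scheme without stationary nonconstant periodic modes, applied dimension by dimension, has at least three steady states for some periodic advection–absorption problem with nearly constant coefficients. Thus, under the other hypotheses, uniqueness alone forces first-order accuracy. The sources depend on the scheme and vary on the grid scale, but they may be arbitrarily small.

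**Key words.** pseudo-transient continuation, steady state solutions, limiters, order barrier, nonuniqueness

**AMS subject classifications.** 65H10, 65M08, 65N12, 65N22

## 1. Introduction.

Ψtc seeks a root of a discrete residual $F$ by taking the steps $u_+=u-(\delta^{-1}V+F'(u))^{-1}F(u)$, with growing $\delta$, along the flow

$$u'=-V^{-1}F(u).\tag{1.1}$$

The scaling matrix $V$ is usually positive and diagonal. Kelley and Keyes [14, Assumption 2.1] base their convergence proof on the hypothesis that all solutions of (1.1) starting near the initial iterate tend to a linearly stable root. The extensions to differential-algebraic and nonsmooth problems [3, 6] retain a hypothesis of this kind.

The hypothesis is motivated by physics, but it is a statement about the discretization. Problems with shocks, a principal application of Ψtc, are commonly discretized with limiters, and limiters are known to make the residual stall [18]. It is natural to ask for a limiter that inherits a unique attracting steady state from the differential equation. We prove that, within the class described below, there is none.

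### 1.1. The model problems.

We use cells of unit width, so a growth rate $c$ corresponds to $c/h$ on a mesh of width $h$. For a sequence $u\in\mathbb R^{\mathbb Z}$, the scheme assigns the value

$$R(u)_j=\rho(u_{j-p},\dots,u_{j+p})$$

to the right face of cell $j$. Here $p\ge1$ is arbitrary. We write $(Dw)_j=w_j-w_{j-1}$.

In one dimension we discretize $u_x=g$ on $n$ cells:

$$F(u)=DR(u)-g,\qquad u_{j+n}=u_j+\sum_{k=1}^n g_k.\tag{1.2}$$

The source is $n$-periodic, and the jump is the one required by conservation. Constants may be added to any solution.

In two dimensions we discretize $\nabla\cdot(bu)+\kappa u=g$, with the divergence-free velocity $b=(\epsilon,a(x))$, on a periodic $n\times m$ grid:

$$F(u)_{jk}=\epsilon\,(DR(u_{\cdot k}))_j+a_j\,(DR(u_{j\cdot}))_k+\kappa_{jk}u_{jk}-g_{jk}.\tag{1.3}$$

The coefficients $\epsilon,a_j,\kappa_{jk}$ are positive. The time-dependent differential equation is then an exponential contraction in $L^2$.

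### 1.2. The schemes.

Let $\mathbf 1$ be the sequence of ones and let $\ell_j=j$ be the *ramp*.

*Assumption* 1.1.

1. $\rho$ is Lipschitz continuous and is $C^1$ outside a closed set of measure zero. Moreover, $\rho(\alpha u+c\mathbf 1)=\alpha\rho(u)+c$ for $\alpha>0$ and $c\in\mathbb R$.
2. $R(\ell)_j=j+\frac12$.
3. $(DR(u))_j\ge0$ if $u_j$ is a largest entry of $u$, and $(DR(u))_j\le0$ if it is a smallest entry.

Part 3 is the maximum principle. Part 2 is necessary for second-order accuracy: if part 1 holds and part 2 fails, the face values of smooth data with positive derivative have an error of exact order $h$. In two dimensions we also exclude spurious modes of the unforced scheme.

*Assumption* 1.2. Every periodic $u$ with $DR(u)=0$ is constant.

Both assumptions hold for the usual limiters in Sweby's region [16], including minmod, superbee, van Leer, van Albada, MC, and Koren. Indeed, for these schemes $R(u)_j$ lies between $u_j$ and $u_{j+1}$ and equals $u_j$ at an extremum. We call a scheme *smooth at the ramp* if $\rho$ is differentiable at $(-p,\dots,p)$. The last four limiters have this property.

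### 1.3. The barrier.

Under Assumption 1.1, Theorem 3.1 says that if (1.2) always has at most one solution up to constants, then for some sources, and a diagonal $V$ as close to $I$ as we please, almost no solution of (1.1) converges. The hypothesis of [14] then fails for every initial iterate.

Under both assumptions, Theorem 4.4 says that (1.3) has at least three solutions for some sources and some nearly constant coefficients. No matrix $V$ can then produce a globally attracting steady state. For schemes that are smooth at the ramp, we may take $V=I$ in the first result and a constant velocity in the second.

Neither accuracy nor the maximum principle can be omitted. The upwind scheme $R(u)=u$ violates only part 2. The third-order scheme $R(u)_j=(-u_{j-1}+5u_j+2u_{j+1})/6$ violates only part 3. Both are linear and satisfy $\sum_j u_j(DR(u))_j>0$ for nonconstant periodic $u$. By the energy method, both have a unique globally attracting steady state for every positive diagonal $V$, up to constants in the case of (1.2).

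The classical first-order barriers assume linearity [8], monotonicity of the scheme [11], or decay of two-dimensional total variation [9]. Limiters were designed to escape the first two. Spurious steady states of particular methods are surveyed in [19], and the solvability of a particular flux-corrected scheme is studied in [1]. Thuburn and Haine [17] examine the ambiguity of adjoints caused by nondifferentiability; our unstable and multiple roots lie where $F$ is $C^1$. Linear instability of entropy-stable schemes for nonlinear equations is studied in [2, 7]. Harten [10] warns that linear analysis can mislead for nonlinear schemes, so we work with exact Jacobians at exact steady states and draw nonlinear conclusions. We know of no earlier barrier for arbitrary stencils based on uniqueness or stability of steady states.

The proofs rest on one identity. The effective viscosity felt by long waves is the derivative, along a branch of steady states, of a functional that measures the lag of face values behind cell values. The maximum principle makes the lag positive on a staircase, and accuracy makes it zero on a ramp. Somewhere in between, the viscosity should be negative. Section 2 establishes the identity, sections 3 and 4 prove the theorems, and section 5 treats minmod and the Euler equations.

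Our tools are standard: Bloch waves, eigenvalue perturbation theory [13, Chap. II], and the Brouwer degree [4].

## 2. Long waves.

Let $\Omega$ be the largest open set on which $\rho$ is $C^1$. A sequence $u$ is *regular* if every window $(u_{j-p},\dots,u_{j+p})$ lies in $\Omega$. We then write $M(u)=R'(u)$. This bi-infinite matrix has half-bandwidth $p$ and entries bounded independently of $u$. It satisfies

$$M(u)\mathbf 1=\mathbf 1,\qquad M(\alpha u+c\mathbf 1)=M(u)\quad(\alpha>0).\tag{2.1}$$

For a period $N$, define

$$E_N=\{u\in\mathbb R^{\mathbb Z}: Du\text{ is }N\text{-periodic}\},\qquad X_\theta=\{y\in\mathbb C^{\mathbb Z}:y_{j+N}=e^{i\theta}y_j\}.$$

Each $u\in E_N$ has a constant *jump* $u_{j+N}-u_j$, which $R$ preserves. If $N\ge2p+1$, the regular sequences form an open set of full measure both in $E_N$ and in its subspace of periodic sequences.

A *weight* is a positive $N$-periodic sequence $a$. We put $A=\operatorname{diag}(a)$, $\langle a,y\rangle=\sum_{j=1}^Na_jy_j$, and $|a|=\langle a,\mathbf 1\rangle$. We also put $(Sw)_j=(w_j+w_{j-1})/2$.

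We shall repeatedly use the following *counting principle*. Let $G:\mathbb R^d\to\mathbb R^d$ be Lipschitz, and $C^1$ outside a closed null set. The image of that set is null, as is the set of critical values. Hence, for almost every $g$, the map $G$ is $C^1$ near each solution of $G(u)=g$ and has a nonsingular Jacobian there. For such $g$, the degree on a bounded open set with no solutions on its boundary is the sum of the signs of $\det G'$ over the solutions inside.

### 2.1. The effective viscosity.

LEMMA 2.1. *Let $M$ be a real banded matrix with $M_{j+N,k+N}=M_{jk}$ and $M\mathbf 1=\mathbf 1$, invertible on $X_0$. Let $a$ be a weight, let $v\in E_N$ satisfy $DMv=a$, and set*

$$\gamma=\langle a,\,v-SMv\rangle.$$

*Then, for small $\theta$, the operator $A^{-1}DM$ on $X_\theta$ has an eigenvalue*

$$\lambda(\theta)=\frac{i\theta}{|a|}+\frac{\gamma\,\theta^2}{|a|^3}+O(\theta^3).\tag{2.2}$$

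*Proof.* On $X_0$, the kernel of $A^{-1}DM$ consists of the constants. Its range lies in $\{y:\langle a,y\rangle=0\}$, which does not contain $\mathbf 1$. So zero is an algebraically simple eigenvalue. It continues to an analytic eigenvalue $\lambda(\theta)$, with an analytic eigenvector $y(\theta)\in X_\theta$ such that $y(0)=\mathbf 1$.

Set $w=My\in X_\theta$, so that $Dw=\lambda Ay$. The entries $w_0,\dots,w_N$ are close to one, and

$$\log(w_j/w_{j-1})=(Dw)_j/(Sw)_j+O(|(Dw)_j|^3).$$

Summing over a period gives

$$i\theta=\lambda\sum_{j=1}^Na_j\frac{y_j}{(Sw)_j}+O(\theta^3).\tag{2.3}$$

In particular, $\lambda'(0)=i/|a|$.

Differentiating the eigenvalue equation gives $DMy'(0)=\lambda'(0)a$. The sequence $y'(0)$ has jump $i$, and $v$ has jump $|a|$. Thus $y'(0)-\lambda'(0)v$ is periodic and is annihilated by $DM$, so it is constant. It follows that

$$y_j/(Sw)_j=1+\lambda\,(v-SMv)_j+O(\theta^2).$$

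Now (2.3) reads $i\theta=|a|\lambda+\gamma\lambda^2+O(\theta^3)$, which implies (2.2). □

Perturbations evolve like $e^{-\lambda t}$, so long waves grow when $\gamma<0$.

### 2.2. Staircases and ramps.

Define the *lag* of $u\in E_N$ by

$$\Lambda_a(u)=\langle a,\,u-SR(u)\rangle.$$

It is Lipschitz, positively homogeneous, and unchanged by adding constants. When $M=M(u)$, the number $\gamma$ in Lemma 2.1 is exactly $\Lambda_a'(u)v$.

LEMMA 2.2. *Let Assumption* 1.1 *hold, let $N\ge2p+1$, and let $s_j=\lfloor j/N\rfloor$.*

1. *$\Lambda_{\mathbf 1}(s)\ge\frac12$, and $\Lambda_a(\ell)=0$ for every weight $a$.*
2. *For small $\tau>0$, the weight $a=\mathbf 1-\tau DR(s)$ and the sequences $u^0=\tau s$, $u^1=\ell$ satisfy*
$$DR(u^1)-DR(u^0)=a,\qquad \Lambda_a(u^1)<\Lambda_a(u^0).\tag{2.4}$$
3. *If the scheme is smooth at the ramp, then $\Lambda_{\mathbf 1}(\ell+y)=o(\|y\|)$ as $y\to0$ in $E_N$.*

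*Proof.* Let $H_j=0$ for $j<0$ and $H_j=1$ for $j\ge0$, and let $w=R(H)$. Then $w_j=0$ far to the left and $w_j=1$ far to the right. The maximum principle gives $w_j\le w_{j-1}$ for $j<0$ and $w_j\ge w_{j-1}$ for $j\ge0$. Therefore

$$R(H)\le H.\tag{2.5}$$

Up to a constant, every window of $s$ is a window of $H$. Hence $R(s)\le s$, and $s-SR(s)\ge s-Ss=\frac12Ds$. Summing gives $\Lambda_{\mathbf 1}(s)\ge\frac12$. Since $SR(\ell)=\ell$, part 1 follows.

Part 2 holds because $DR(\ell)=\mathbf 1$ and $\Lambda_a(\tau s)=\tau\Lambda_{\mathbf 1}(s)+O(\tau^2)$.

In part 3, the derivative $\Lambda_{\mathbf 1}'(\ell)$ exists and annihilates $\mathbf 1$ and $\ell$. It is invariant under translation of the index, because $\Lambda_{\mathbf 1}$ is invariant and translates of $\ell$ differ from $\ell$ by constants. The mean of $N$ consecutive translates of any $y\in E_N$ is a combination of $\mathbf 1$ and $\ell$. Hence $\Lambda_{\mathbf 1}'(\ell)=0$. □

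## 3. One dimension: Loss of stability.

THEOREM 3.1. *Let Assumption* 1.1 *hold. Assume that, for every $n\ge2p+1$ and every $g$, the residual* (1.2) *has at most one root up to additive constants. Let $\eta>0$.*

*Then there are a period $N$, a weight $a$ with $|a_j-1|\le\eta$, and $c>0$ with the following property for $V=\operatorname{diag}(a)$. For every sufficiently large multiple $n$ of $N$, there is a nonempty open cone of sources $g\in\mathbb R^n$ for which*

1. *there is a root $u^*$, $F$ is $C^1$ near $u^*$, and $V^{-1}F'(u^*)$ has an eigenvalue with real part less than $-c$;*
2. *the initial data for which the solution of* (1.1) *satisfies $F(u(t))\to0$ form a set of measure zero.*

*If the scheme is smooth at the ramp, one may take $V=I$.*

*Proof.* For any period $N\ge2p+1$, define $P:\mathbb R^N\to\mathbb R^N$ by $P(Du)=DR(u)$. By hypothesis $P$ is injective. Being continuous and positively homogeneous, it is then proper. By invariance of domain it is a homeomorphism onto $\mathbb R^N$. Let $\sigma=\pm1$ be its degree.

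*Choice of endpoints.* Lemma 2.2 provides $N$, $a$, $u^0$, and $u^1$ satisfying (2.4), with $|a_j-1|\le\eta$.

If the scheme is smooth at the ramp, we can obtain (2.4) with $a=\mathbf 1$. The matrix $R'(\ell)$ has constant coefficients, and its symbol is a Laurent polynomial equal to one at one. For a large prime $N$, no $N$th root of unity is a zero of this symbol. Then $R'(\ell)$ is invertible on $X_0$, so $P'(\mathbf 1)$ is invertible. Take $u^0=\tau s$ and solve $DR(u^1)=\mathbf 1+\tau DR(s)$. Continuity of $P^{-1}$ and invertibility of $P'(\mathbf 1)$ give $Du^1=\mathbf 1+O(\tau)$. By Lemma 2.2, $\Lambda_{\mathbf 1}(u^1)=o(\tau)$ while $\Lambda_{\mathbf 1}(u^0)\ge\tau/2$. So (2.4) holds for small $\tau$.

*A state with $\gamma<0$.* The branch of steady states joining $u^0$ to $u^1$ need not be differentiable, so we use the degree in place of the mean value theorem. Regard $\Lambda=\Lambda_a$ as a function of $Du$. Put $\tilde\Lambda=\Lambda\circ P^{-1}$ and $g^0=DR(u^0)$. By (2.4), there are $\mu>0$ and $t_*$ such that

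$$1+\mu\tilde\Lambda(g^0+a)<t_*<\mu\tilde\Lambda(g^0).\tag{3.1}$$

Let $\Phi(g)=g+\mu\tilde\Lambda(g)a$. In the coordinates $g=g^0+ta+y$ with $y\perp a$, this map is

$$\Phi(t,y)=(t+\mu\tilde\Lambda(t,y),\,y).$$

Let $\mathcal C=\{0<t<1,\ \|y\|<1\}$. By (3.1), the linear homotopy from $\Phi$ to $(t,y)\mapsto(t_*+\frac12-t,\,y)$ avoids the value $(t_*,0)$ on $\partial\mathcal C$. So $\Phi$ has degree $-1$ on $\mathcal C$ at this value.

By the product formula, the Lipschitz map $\Phi\circ P=P+\mu\Lambda a$ has degree $-\sigma$ on $P^{-1}(\mathcal C)$ at this value and at all nearby ones. The counting principle gives

$$\sigma\det(P'+\mu\,a\Lambda')<0$$

at some regular point, and hence on an open set of regular points. Since $P$ is injective, the constant rank theorem shows that $\det P'$ cannot vanish throughout that set. Choose a point $Du$ in it with $\det P'\ne0$. There $\det P'$ has sign $\sigma$, and

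$$\det(P'+\mu\,a\Lambda')=\det P'\,\bigl(1+\mu\Lambda'(P')^{-1}a\bigr).$$

Therefore $\gamma=\Lambda'(P')^{-1}a<0$.

*Instability.* We have $P'Dv=DM(u)v$ for $v\in E_N$. Since $P'$ is invertible and $M(u)\mathbf 1=\mathbf 1$, the matrix $M(u)$ is invertible on $X_0$. Lemma 2.1 applies with $Dv=(P')^{-1}a$. It gives $\theta_0,c>0$ such that $\operatorname{Re}\lambda(\theta)<-c$ on $[\theta_0,2\theta_0]$.

For every large multiple $n$ of $N$, this interval contains a multiple of $2\pi N/n$. The corresponding eigenvector is $n$-periodic, so part 1 holds for $g=DR(u)$. It persists for nearby sources, because $P$ is also a homeomorphism for the period $n$. It persists for their positive multiples by (2.1).

*Nonconvergence.* Consider (1.1) modulo constants. The unstable eigenvalue survives in the quotient because it is nonzero. If $F(u(t))\to0$, then $u(t)\to u^*$ in the quotient, by continuity of $P^{-1}$.

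By the center-stable manifold theorem [15, Thm. III.7], any trajectory that remains sufficiently near $u^*$ lies on a fixed Lipschitz graph of positive codimension. The flow is Lipschitz in both time directions, so the preimages of this graph at integer times are null sets. Their union contains all convergent initial data. □

This proof uses the maximum principle only through (2.5). It therefore applies to any scheme that satisfies parts 1 and 2 of Assumption 1.1 and returns upwind values at a step.

With inflow and outflow boundaries, the growing waves may leave the domain, but they are first amplified exponentially. Let $J$ be a finite matrix with $\|J\|_\infty\le C$ whose rows with $|j|\le n$ agree with those of the operator $A^{-1}DM(u)$ above. Normalize the unstable eigenvector, and choose the origin, so that $\|y\|_\infty=y_0=1$. Then $(J^ky)_0=\lambda^k$ for $k\le n/(p+1)$. Comparing exponential series at $t=c_1n$, with $c_1>0$ small, gives

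$$\|e^{-tJ}\|_\infty\ge e^{cc_1n}-1\quad\text{for large }n.$$

So exponential Gronwall factors, such as the one in [14, (2.12)], can reflect actual growth of perturbations.

## 4. Two dimensions: Loss of uniqueness.

Theorem 3.1 leaves room for a scheme with unique steady states and a nondiagonal $V$ that stabilizes them. A second dimension removes this possibility. Fast transport across the rows averages their Jacobians, and it can also cancel the frequency of an unstable wave. The result is a real unstable eigenvalue.

Assumptions 1.1 and 1.2 hold throughout this section.

### 4.1. Averaged Jacobians.

LEMMA 4.1. *For every $N\ge2p+1$, there is a regular $N$-periodic $z$ such that $M(z)$ is invertible on $X_0$.*

*Proof.* Let $Z$ be the space of real $N$-periodic sequences with mean zero. For $0\le t\le1$, the map $u\mapsto(1-t)Du+tDR(u)$ sends $Z$ to itself.

Suppose that it vanishes at $u$ and that $t<1$. At a maximum $u_j$ both terms are nonnegative, so $u_{j-1}=u_j$. By induction $u$ is constant, and so $u=0$. For $t=1$, the same conclusion is Assumption 1.2.

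Thus $DR$ has the same nonzero degree as $D$ on the unit ball of $Z$. By the counting principle, $DM(z)$ is invertible on $Z$ for some regular $z$. Its kernel on $X_0$ then consists of the constants, which $M(z)$ fixes. Hence $M(z)$ is injective on $X_0$. □

LEMMA 4.2. *Let $\eta>0$. There are $n,K\ge2p+1$, an $n$-periodic weight $a$ with $|a_j-1|\le\eta$, and regular $n$-periodic sequences $U^1,\dots,U^K$ such that*

$$\bar C=\frac1K\sum_{k=1}^KC_k,\qquad C_k=A^{-1}DM(U^k),$$

*acting on $n$-periodic sequences, has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda<0$ and $\operatorname{Im}\lambda<0$. If the scheme is smooth at the ramp, one may take $a=\mathbf 1$.*

*Proof.* Let $N=2p+1$, and let $\mathcal K$ be the closed convex hull of the matrices $M(u)$ with $u\in E_N$ regular. This set is compact. For any $u^0,u^1\in E_N$, there is $M\in\mathcal K$ with

$$R(u^1)-R(u^0)=M(u^1-u^0).\tag{4.1}$$

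Indeed, by Fubini's theorem, almost every parallel displacement of the segment from $u^0$ to $u^1$ is regular almost everywhere. Integrate along such segments and pass to the limit.

In the general case, take $u^0$, $u^1$, and $a$ from (2.4), with $|a_j-1|<\eta$, and put $v=u^1-u^0$. Then

$$DMv=a,\qquad \langle a,v-SMv\rangle=\Lambda_a(u^1)-\Lambda_a(u^0)<0.$$

Let $M_t=(1-t)M+tM(z)$, with $z$ from Lemma 4.1. Its determinant on $X_0$ is a polynomial in $t$ that is nonzero at $t=1$. So $M_t$ is invertible there for all small $t>0$. Replace $M$ by such an $M_t$ and $a$ by $DM_tv$. The strict inequalities persist, and Lemma 2.1 applies with $\gamma<0$.

If the scheme is smooth at the ramp, use (4.1) with $u^0=\tau s$ and $u^1=\tau s+\ell$ instead. Parts 1 and 3 of Lemma 2.2 give $\langle\mathbf 1,\ell-SM\ell\rangle<0$ for small $\tau$. Replace $M$ by the mean of its $N$ translates, which belongs to $\mathcal K$. This replaces $\ell-SM\ell$ by its mean. The new matrix has period one and satisfies $DM\ell=\mathbf 1$. Lemma 2.1 applies with period one, $a=\mathbf 1$, and $\gamma<0$.

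In either case, (2.2) with a small negative argument gives $M\in\mathcal K$ and $\theta$ such that $A^{-1}DM$ has an eigenvalue in the open third quadrant on $X_\theta$. This property is open in $(M,\theta)$. We may therefore assume that $\theta\in2\pi\mathbb Q$ and that $M$ is the arithmetic mean of finitely many matrices $M(u)$, with $u\in E_N$ regular and repetitions allowed.

It remains to remove the jumps. Let $n=qN$, with $q$ large and $q\theta\in2\pi\mathbb Z$. For each of the finitely many $u$, extend $u_1,\dots,u_n$ periodically, and perturb the result to a regular $n$-periodic sequence $\tilde u$. If the perturbation is small enough, rows $p+1,\dots,n-p$ of $M(\tilde u)$ are within $1/q$ of those of $M(u)$. The other $2p$ rows in a period are bounded.

Consequently, the mean of the Jacobians at the $q$ translates of $\tilde u$ by multiples of $N$ is an $N$-periodic banded matrix within $O(1/q)$ of $M(u)$. Let $U^1,\dots,U^K$ list all these translates, for all $u$. For large $q$, the operator $\bar C$ still has an eigenvalue in the open third quadrant on $X_\theta$. The elements of $X_\theta$ are $n$-periodic, which completes the proof. □

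### 4.2. A real unstable eigenvalue.

Fix the data of Lemma 4.2, and extend $U^k$ and $C_k$ with period $K$ in $k$. Take a $K$-periodic $z$ from Lemma 4.1 and set $B=DM(z)$. On an $n\times m$ periodic grid, with $m$ a multiple of $K$, define

$$(L_\epsilon v)_{jk}=\epsilon\,(C_kv_{\cdot k})_j+(Bv_{j\cdot})_k.$$

LEMMA 4.3. *For every sufficiently large multiple $m$ of $K$, there is $\epsilon>0$ such that $L_\epsilon$ has a negative real eigenvalue.*

*Proof.* Restrict $B$ to sequences with $y_{k+K}=e^{i\phi}y_k$, represented by $y_1,\dots,y_K$. This gives an analytic $K\times K$ matrix $B(\phi)$. As in Lemma 2.1, zero is an algebraically simple eigenvalue of $B(0)$. Its right and left eigenvectors are $\mathbf 1$ and $\mathbf 1^T$.

If $y_1=\dots=y_K=1$ and $w=M(z)y$, then

$$\mathbf 1^TB(\phi)\mathbf 1=w_K-w_0=(e^{i\phi}-1)(1+O(\phi)).$$

Hence $\mathbf 1^TB'(0)\mathbf 1=i$.

Let $t_0=-\operatorname{Im}\lambda>0$, and put $\phi=\epsilon Kt$ for $t\in[t_0/2,2t_0]$. On arrays with $v_{j,k+K}=e^{i\phi}v_{jk}$,

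$$L_\epsilon=B(0)+\epsilon\bigl[\operatorname{diag}(C_1,\dots,C_K)+KtB'(0)\bigr]+O(\epsilon^2),$$

where $B(0)$ and $B'(0)$ act on the index $k$. The leading term has a semisimple zero eigenvalue of multiplicity $n$, whose spectral projection is averaging over $k$. The compression of the bracket by this projection is $\bar C+itI$.

First-order perturbation theory [13, Chap. II, §2] now shows that the $n$ eigenvalues of $L_\epsilon$ near zero are those of

$$\epsilon\bigl(\bar C+itI+E(\epsilon,t)\bigr).$$

Here $E$ is continuous, and $E=O(\epsilon)$ uniformly in $t$.

Choose $\epsilon=\epsilon(t)=2\pi/(mt)$. Then $\phi=2\pi K/m$, so these arrays are $m$-periodic in $k$ for every $t$. The eigenvalues of $\bar C+E(\epsilon(t),t)$ can be labeled as continuous functions of $t$ [13, Thm. II.5.2]. For large $m$ they lie, with the correct multiplicities, in small disjoint disks about the distinct eigenvalues of $\bar C$. One of them, $\nu(t)$, therefore satisfies

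$$|\nu(t)-\lambda|<\min\{|\operatorname{Re}\lambda|,\ t_0/2\}$$

throughout the interval.

The real part of $\nu(t)+it$ is always negative. Its imaginary part is negative at $t_0/2$ and positive at $2t_0$. At some intermediate $t$, the eigenvalue $\epsilon(t)(\nu(t)+it)$ is real and negative. □

### 4.3. Counting steady states.

THEOREM 4.4. *Let Assumptions* 1.1 *and* 1.2 *hold, and let $0<\eta<1$. There are a periodic grid, numbers $\epsilon,\kappa_0>0$, and coefficients with*

$$|a_j-1|\le\eta,\qquad |\kappa_{jk}/\kappa_0-1|\le\eta,$$

*such that* (1.3) *has at least three roots for every $g$ in a nonempty open cone. The residual is $C^1$ near these three roots, and $\det F'$ is negative at one and positive at the other two. For every nonsingular real matrix $V$, at least one of them is exponentially unstable for* (1.1).

*If the scheme is smooth at the ramp, one may take $a_j=1$ for all $j$.*

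*Proof.* Apply Lemma 4.2 with $\eta/3$, and let $-\kappa_0$ be the eigenvalue given by Lemma 4.3.

We first obtain a negative determinant, using a property familiar from the theory of $P_0$-matrices [5]. The polynomial

$$\xi\mapsto\det(L_\epsilon+\operatorname{diag}\xi),\qquad \xi\in\mathbb R^{nm},$$

is affine in each variable and hence harmonic. It is nonconstant and vanishes at $\kappa_0\mathbf 1$. By the minimum principle, it is negative at some $\xi$ with $|\xi_{jk}/\kappa_0-1|\le\eta/3$. Set $\kappa_{jk}=a_j\xi_{jk}$.

Write (1.3) as $F=G-g$, and consider the state

$$u^\tau_{jk}=z_k+\tau U^k_j,\qquad\tau>0.\tag{4.2}$$

By (2.1), its $k$th row is regular, with reconstruction Jacobian $M(U^k)$. For small $\tau$ its columns are regular too, and their reconstruction Jacobians tend to $M(z)$. Thus $G$ is $C^1$ near $u^\tau$, and

$$A^{-1}G'(u^\tau)\to L_\epsilon+\operatorname{diag}\xi\qquad(\tau\to0),$$

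with $A$ acting on the index $j$. Fix $\tau$ so small that $\det G'(u^\tau)<0$.

Next, multiply the two transport terms of $G$ by $t\in[0,1]$. By the maximum principle, the resulting expression is positive at a positive maximum of $u$ and negative at a negative minimum. It therefore vanishes only at $u=0$. By homogeneity $G$ is proper. By homotopy to $\operatorname{diag}\kappa$, its degree at any value, on all sufficiently large balls, is one.

The map $G$ sends a neighborhood of $u^\tau$, on which $\det G'<0$, onto an open set. Choose $g$ in that set to which the counting principle applies. The signs of $\det G'$ at the solutions sum to one, and one sign is negative. So at least two are positive. These three roots persist for nearby $g$ by the inverse function theorem, and for positive multiples of those sources by homogeneity.

Finally, $\det(V^{-1}F')<0$ at one of the three roots, whatever the sign of $\det V$. A real matrix with negative determinant has a negative real eigenvalue. □

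COROLLARY 4.5. *Let parts* 1 *and* 3 *of Assumption* 1.1 *and Assumption* 1.2 *hold. If* (1.3) *has at most one root for every grid, every source, and all positive coefficients, then the face values are at most first-order accurate.*

Repeating the example periodically produces multiple and unstable roots on arbitrarily large grids. Also, the three roots have nonzero local degree, so they survive small continuous perturbations of the flux. A limiter with a threshold, whose face values differ from $\rho$ by a bounded amount, therefore has at least three steady states once the source is scaled up sufficiently.

## 5. Examples.

### 5.1. Minmod and defect correction.

For minmod, the instability is explicit and needs neither a jump nor a weight. Here

$$R(u)_j=u_j+\tfrac12\operatorname{minmod}(d_j,d_{j+1}),\qquad d=Du,$$

where minmod returns the argument of smaller modulus if the signs agree, and zero otherwise.

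PROPOSITION 5.1. *For minmod, the periodic problem* (1.2) *with $\sum g_j=0$ has exactly one root up to constants. For $V=I$, $n=3q+2$, and all large $q$, there is such a source for which the root is exponentially unstable and almost no solution of* (1.1) *converges. On the other hand, for any such source and any periodic $w^*$ with $Dw^*=g$, the iteration*

$$u_+=u-\omega(R(u)-w^*),\qquad0<\omega<2/3,\tag{5.1}$$

*converges to a root from every periodic initial iterate.*

*Proof.* Let $e=u-\tilde u$. Integrating along the segment from $\tilde u$ to $u$ gives

$$R(u)_j-R(\tilde u)_j=e_j+\tfrac{\alpha_j}2(e_j-e_{j-1})+\tfrac{\beta_j}2(e_{j+1}-e_j).\tag{5.2}$$

The numbers $\alpha_j,\beta_j\ge0$, with $\alpha_j+\beta_j\le1$, are the fractions of the segment on which $d_j$ and $d_{j+1}$ are selected.

Given two roots, add a constant to one so that $R(u)=R(\tilde u)$. Suppose that $e\ne0$. At a maximum of $|e_j|$, equation (5.2) forces $\beta_j=1$ and $e_{j+1}=-e_j$. By induction this holds for all $j$. Almost everywhere on the segment we then have $|d_{j+1}|\le|d_j|$ and $d_jd_{j+1}\ge0$ for all $j$. Periodicity forces $d=0$ there, which contradicts $De\ne0$. This proves uniqueness. Existence follows from homogeneity and invariance of domain, as in Theorem 3.1.

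For the instability, let $Du$ consist of $q$ copies of $(3,2,1)$, followed by $(3,-6q-3)$, and put $g=DR(u)$. This state is regular. A mode $e^{\zeta t}v$ satisfies $\zeta v_j+w_j-w_{j-1}=0$, where $w=M(u)v$. In a block of three cells,

$$w_1=\tfrac12(v_1+v_2),\qquad w_2=\tfrac12(v_2+v_3),\qquad w_3=\tfrac12(3v_3-v_2).$$

Elimination gives $w_3=T(\zeta)w_0$, with

$$T(\zeta)=\frac{2-\zeta}{2+5\zeta+6\zeta^2+4\zeta^3},\qquad |T(iy)|^2=\frac{4+y^2}{4+y^2-4y^4(1-4y^2)}.$$

The last two cells have $w_j=v_j$, and each contributes a factor $(1+\zeta)^{-1}$. So there is a mode whenever $T(\zeta)^q=(1+\zeta)^2$.

We have $|T(iy)|>1$ for $0<y<\frac12$, while $T(\infty)=0$. Hence $|T(\zeta_0)|=1$ for some $\zeta_0$ with $\operatorname{Re}\zeta_0>0$. Choose integers $k_q$ with $2\pi k_q/q\to\arg T(\zeta_0)$. By Hurwitz's theorem, the equation

$$\log T(\zeta)-(2/q)\log(1+\zeta)=2\pi ik_q/q$$

has roots tending to $\zeta_0$. This proves instability for large $q$. Nonconvergence follows as in Theorem 3.1.

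Finally, by (5.2), the secant matrices of the map (5.1) with $\omega=2/3$ have absolute row sums $(1+2\beta_j)/3\le1$. This map is therefore nonexpansive in the maximum norm, and it has a fixed point. For $\omega<2/3$, the map (5.1) is a proper convex combination of it with the identity. In finite dimensions, the iterates of such a combination converge to a fixed point by Ishikawa's theorem [12]. □

Modulo constants, (5.1) is Ψtc with both $V$ and $F'$ replaced by the first-order Jacobian $D$, and with $\omega=\delta/(1+\delta)$. Defect correction, which is used in the early iterations in [14, §4], can thus reach a steady state that almost no time-accurate trajectory reaches.

### 5.2. The Euler equations.

Consider the two-dimensional Euler equations for an ideal gas on a periodic Cartesian grid. Reconstruct each conserved variable by $R$ from the left and by its mirror image from the right, and use Roe's flux without an entropy fix.

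COROLLARY 5.2. *Let Assumptions* 1.1 *and* 1.2 *hold, and let the scheme be smooth at the ramp. There are a grid, a uniform flow $\bar Q$, and $c>0$ such that, for suitable arbitrarily small sources, this discretization has steady states arbitrarily close to $\bar Q$ that are unstable, for $V=I$, with growth rate at least $c$.*

*Proof.* Take $a=\mathbf 1$ in section 4. For small $\tau$, the Jacobian $J$ of the transport terms of (1.3) at $u=u^\tau$ has an eigenvalue with real part less than $-\kappa_0/2$. Perturb $u$, keeping this property, so that the mirror images of its rows and columns are also regular.

Let $\bar Q$ have velocity $(\epsilon,1)$ and a sound speed different from $\epsilon$ and $1$. Its flux Jacobians $\mathcal A_1,\mathcal A_2$ are nonsingular. Roe's fluxes are therefore smooth near $(\bar Q,\bar Q)$, with partial derivatives $(\mathcal A_l\pm|\mathcal A_l|)/2$ there.

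Put $Q_{jk}=\bar Q+\alpha u_{jk}(1,1,1,1)^T$, and take as source the discrete flux divergence of $Q$, which is $O(\alpha)$. By (2.1), the reconstruction Jacobians are the same in all four components and are independent of $\alpha>0$.

The entropy-wave vector $r=(1,\epsilon,1,(1+\epsilon^2)/2)^T$ satisfies $\mathcal A_1r=\epsilon r$ and $\mathcal A_2r=r$. Hence the limit of the Euler Jacobian as $\alpha\to0$ maps $v\otimes r$ to $(Jv)\otimes r$. Continuity of eigenvalues completes the proof. □

## 6. Conclusions.

The dynamical hypothesis behind Ψtc cannot be secured by a better choice of limiter within Assumptions 1.1 and 1.2. Exactness on ramps and the maximum principle together rule out unique stable steady states in one dimension, and they rule out uniqueness itself in two. Because the bad sources form cones, the failure occurs at every amplitude. This is consistent with the practice of switching limiters off in nearly uniform regions to obtain convergence [18], at the cost of the exact maximum principle.

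The results are worst-case statements. The sources vary on the grid scale, and in two dimensions $\epsilon$ and $\kappa_0$ are small and depend on the scheme. We make no claim about a fixed smooth problem under mesh refinement. Nor do we claim that the Ψtc iterates must diverge, since with large timesteps they can converge to an unstable root [14, Lemma 2.1]. Genuinely multidimensional limiters and unstructured grids are not covered.
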